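# Prediction Queries to a Large Random Forest Reveal a Random Training Set in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a random forest can leak its whole training set through its predictions alone. Consider $N$ examples with $M$ independent uniform binary attributes, where $N$ and $M$ are polynomially related. The binary labels are fixed independently of these attributes, and each class holds a constant fraction of the examples. The forest is Breiman's, with greedy Gini splits, feature subsampling, fully grown trees and optional bagging. If the number of trees is a sufficiently large polynomial, a polynomial-time algorithm that only queries the predicted class probabilities outputs the training set exactly, with probability tending to one. We also allow a bounded number of further attributes that are correlated with the label, and then recover everything except those attributes. The result is asymptotic, and its exponents are large.

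## 1. Introduction

Random forests (RFs) are routinely fitted to personal records, so it matters how much a trained forest gives away. Ferry et al. (2024) showed experimentally that a constraint solver can rebuild small training sets from the trees and their per-node class counts.

Their study leaves a data holder three possible defenses. The first is computation, since they prove reconstruction NP-hard. The second is bagging, under which their attack stalls at about 90–95% of the data. The third is to withhold the counts or the trees, a setting they leave for future work.

We show that all three defenses fail together when the attributes are uniformly random and the forest is polynomially large. Our contributions are:

- **An exact black-box attack.** Under the assumptions of Section 2, it returns every example's random attributes and label, with no spurious example, in polynomial time (Theorem 5.1). The number of examples may be any fixed power of the number of attributes.
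- **A way to undo aggregation.** We read the lower parts of the individual trees from the Fourier spectrum of their sum.
- **An analysis of greedy training.** Each example leaves an approximately rank-one trace in a tensor built from that spectrum. The traces interfere so little that all of them can be decoded.

## 2. Technical Background

**Training data.** Fix $\varepsilon\in(0,1/3]$. Example $i\in[N]$ has a label $y_i\in\{\pm1\}$ and a vector $x_i\in\{\pm1\}^M$ of *secret* attributes. It also has values for a set $S$ of at most $1/\varepsilon$ further binary attributes, called *predictive*.

Labels and predictive values are fixed first and may be related in any way. The matrix $X$, with rows $x_i$ and columns $X_a$, is then drawn uniformly. A *group* is a maximal set of examples with the same label and predictive values. We assume:

**(A)** $M^\varepsilon\le N\le M^{1/\varepsilon}$, both labels occur, and every group has at least $\varepsilon N$ examples.

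**Training RFs.** The trees of the forest $\mathcal T$ are independent given the data (Breiman, 2001). Each uses weights $w$, which are bootstrap multiplicities under bagging and all equal to one otherwise. We identify a node with the set of positive-weight examples reaching it.

A pure node becomes a leaf carrying its label. An impure node draws $m$ *candidate* attributes uniformly without replacement. It splits on the one that minimizes the weighted Gini impurity of the children, with ties broken uniformly. We assume:

**(B)** $M^\varepsilon\le m\le M^{1-\varepsilon}$.

Attributes that are constant on the node rank last. If all candidates are constant, the node is *stuck* and becomes a leaf. This has negligible probability (Claim A.1), so any other convention for stuck nodes gives the same theorem. The model therefore covers the `scikit-learn` defaults, apart from the number of trees.

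Tree $t$ computes a function $h_t$ with values $\pm1$. Put $H=\sum_t h_t$. The predicted probability of class $+1$ is $\frac12+H/(2|\mathcal T|)$.

**Fourier analysis.** Write $f=\sum_A\hat f(A)\chi_A$, where $\chi_A(z)=\prod_{a\in A}z_a$. We use the same product notation for tuples. The *spectrum* of $f$ is $\{A:\hat f(A)\ne0\}$.

The algorithm of Kushilevitz and Mansour (1993) takes query access to a Boolean function $f$. With probability $1-\delta$, it returns a list containing every $A$ with $|\hat f(A)|\ge\theta$. Its time is polynomial in the dimension, $1/\theta$ and $\log(1/\delta)$.

**Conventions.** Logarithms are binary and $M\to\infty$. *Negligible* means $M^{-\omega(1)}$, and *w.o.p.* means outside an event of negligible probability. We write $U\lesssim V$ if $U\le M^\delta V$ eventually for every fixed $\delta>0$, w.o.p. when $U$ is random. An average $\mathbb E_I$ over tuples is uniform, with repetitions allowed. The norm $\|\cdot\|_2$ of a tensor is the root mean square of its entries.

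## 3. Related Works

Gambs et al. (2012) reconstruct data from a single tree. Ferry et al. (2024), the closest work, treat forests by constraint programming, and Gorgé et al. (2026) extend that approach to differentially private forests. These attacks use the trees and their counts, and the two forest attacks are evaluated empirically. A recent preprint (arXiv:2612.50309) recovers training targets from boosted trees. Liu et al. (2021) give a differential privacy guarantee for bagging, which weakens as trees are added.

Model extraction targets the model instead of the data. Known attacks on tree models use rich prediction interfaces (Tramèr et al., 2016), counterfactual explanations (Khouna et al., 2025) or side channels (Sander et al., 2026). The last work notes that aggregation into an ensemble is commonly regarded as a mitigation.

For other model classes, Barzilai et al. (2025) reconstruct data by querying kernel machines, and Wang et al. (2023) apply tensor decomposition to neural network gradients. We know of no earlier polynomial-time guarantee for the following task.

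**Black-box reconstruction.** *Given $N$, $M$, the names of the attributes in $S$, the number of trees, and query access to the predicted probabilities, output $\{(x_i,y_i):i\in[N]\}$.*

We borrow several tools. Spectral truncation followed by Gaussian contraction comes from robust tensor decomposition (Ma et al., 2016; Schramm and Steurer, 2017). Appendix B uses Hoeffding's (1963) block representation of U-statistics. The iterated Cauchy–Schwarz argument of Appendix C is the one used for weakly quasirandom hypergraphs (Conlon et al., 2012).

## 4. Illustrative Example

Suppose a tree returns $z_2$ when $z_1=+1$, and $-z_3$ when $z_1=-1$. Then
$$h=\tfrac12(z_2+z_1z_2-z_3+z_1z_3).$$
The maximal sets in the spectrum are $\{1,2\}$ and $\{1,3\}$, and their intersection identifies the root. The ratio $\hat h(\{3\})/\hat h(\{1,3\})=-1$ places attribute 3 on the negative branch. Because leaves are pure, every example in that branch satisfies $y_ix_{i1}x_{i3}=+1$.

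A forest thus supplies many parity equations, each guaranteed to hold for a few unknown examples. We average them into a tensor. The difficulty is that greedy training selects the equations by looking at the very data they describe.

## 5. Polynomial-Time Reconstruction Result

**Theorem 5.1.** *For every $\varepsilon\in(0,1/3]$ there are a constant $C$ and a randomized algorithm with the following property. Assume the model of Section 2, including (A) and (B), with or without bagging. Suppose $M^C\le|\mathcal T|\le M^{C'}$ for some fixed $C'$. Then the algorithm runs in time polynomial in $M$ and $|\mathcal T|$ and solves black-box reconstruction exactly, with probability $1-o(1)$ over the data, the forest and its own coins.*

When $S=\emptyset$, the output is the entire training set. The attack computes the spectrum of $H$, turns it into a tensor, and decodes that tensor.

**Computing the spectrum.** By Claim A.1, all trees have depth at most $L=O(\log M)$. Hence every $\hat H(A)$ is a multiple of $2^{-L}$.

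Let $q=\lceil\log|\mathcal T|\rceil$, and append $q+1$ input bits encoding an integer $\zeta\in[-2^q,2^q-1]$. At a set $A$ of original attributes, the Boolean function $\operatorname{sign}(H-\zeta-\frac12)$ has coefficient $2^{-q}\hat H(A)$. The Kushilevitz–Mansour algorithm, followed by sampling and rounding, therefore finds $\hat H$ exactly in polynomial time.

**Reading the spectrum.** A *fork* of $f$ is the intersection of two distinct inclusion-maximal sets of its spectrum. Fix a constant $K$, an integer $t\ge1$, and a tuple $J=(j_1,\dots,j_K)$ of distinct secret attributes. Define
$$\Phi_t(f)(J)=\sum_A\operatorname{sign}\hat f(F)\prod_{a\in A}\operatorname{sign}\big(\hat f(F)\hat f(F\setminus\{a\})\big),\qquad F=A\cup J.$$
The sum runs over sets $A$ of size $t$, disjoint from $J$, such that:

1. $A\cup\{j_1,\dots,j_l\}$ is a fork for each $l=0,\dots,K-1$;
2. $|\hat f(F)|=2^{|F|-1}\sum_{F'\supseteq F}\hat f(F')^2>0$.

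Set $\Phi_t(f)(J)=0$ when $J$ has repetitions. Negating a variable of $f$ that belongs to $J$ negates $\Phi_t(f)(J)$.

For an internal node $v$, let $o(v)=+1$ if its $+$ child is a leaf labeled $+$, or its $-$ child is a leaf labeled $-$. Let $o(v)=-1$ in the mirror cases, and $o(v)=0$ if neither child is a leaf.

**Claim 5.2.** *Let $h$ be a tree that tests each attribute at most once, has both labels below every internal node, and has no leaf at depth less than $t+K$. Suppose $j_K$ is tested at a node $v$ whose proper ancestors at depths $t,\dots,t+K-2$ test $j_1,\dots,j_{K-1}$. Let $b_1,\dots,b_{K-1}$ be the branches taken there toward $v$. Then*
$$\Phi_t(h)(J)=o(v)\,b_1\cdots b_{K-1}.\tag{1}$$
*For every other $J$, the value is zero.*

*Proof.* Let $h_v$ be the subtree at $v$, let $a(v)$ be its attribute, and let $\mathbf 1_v$ indicate that the input reaches $v$. Then
$$h=\mathbb Eh+\sum_v\mathbf 1_v\,z_{a(v)}\Delta_v,\qquad\Delta_v=\tfrac12\mathbb E(h_{v+}-h_{v-}).$$
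The summands have disjoint spectra, and $\Delta_v=\pm1$ when both children are leaves. So the maximal sets are the attribute sets of paths to such nodes. The forks are the attribute sets of paths to nodes with two internal children.

Condition 1 now says that $A,j_1,\dots,j_{K-1}$ follow a path from the root. For $\hat h(F)$ to be nonzero, $j_K$ must be tested at a node $v$ further down, say at depth $e$. Parseval's identity then gives
$$|\hat h(F)|=2^{-e}|\Delta_v|,\qquad\sum_{F'\supseteq F}\hat h(F')^2=2^{-e-|F|+1}\Pr[h_{v+}\ne h_{v-}].$$
Condition 2 thus says that $h_{v+}-h_{v-}$ never changes sign. The two subtrees use disjoint variables, so this holds exactly when one of them is a leaf. In that case $\operatorname{sign}\Delta_v=o(v)$. The product over $A$ cancels the branch signs of $A$, leaving (1). ∎

**The tensor.** Put
$$d=\lfloor\log(N/\log^5M)\rfloor,\quad\Lambda=\lceil\log\log M\rceil,\quad s=\lceil\log^6M\rceil,\quad n=d+s.$$
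The adversary computes $\hat T=M^K\Phi_{d+\Lambda}(H)/|\mathcal T|$, which takes polynomial time given the spectrum. Write $\rho_i(z)=\langle x_i,z\rangle/M$.

**Claim 5.3.** *There are $c>0$ and $K_0$, depending only on $\varepsilon$, with the following property. Fix $K\ge K_0$ and let $N^2M^{2K+5}\le|\mathcal T|\le M^{O(1)}$. There are numbers $\lambda_i$ such that, with probability $1-o(1)$:*

- **(T1)** $1/(3\log^5M)\le y_i\lambda_i\le s$ *for every $i$.*
- **(T2)** *For all $z\in\{\pm1\}^M$ and $j\in[M]$,*
$$\Big|\mathbb E_I\hat T(I,j)\chi_I(z)-\sum_i\lambda_ix_{ij}\rho_i(z)^{K-1}\Big|\le M^{-c}.$$
- **(T3)** *For every $i$, and with $I$ occupying any set of at least $\lfloor K/3\rfloor$ positions,*
$$\big\|\mathbb E_I\hat T(I,\cdot)\chi_I(x_i)-\lambda_i\chi_{(\cdot)}(x_i)\big\|_2\le M^{-c}.$$

Appendices A–C prove this claim. The next section derives Theorem 5.1 from it.

## 6. Tensor Decoding Approach

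Take $K\ge K_0$ large and put $k=K-1$. W.o.p., $|\rho_i(x_{i'})|\le M^{-1/3}$ whenever $i\ne i'$. The Gram matrix of the unit vectors $(x_i/\sqrt M)^{\otimes\lfloor k/4\rfloor}$ therefore has norm $1+o(1)$. Consequently,
$$\sum_i|\rho_i(z)|^{k/2}\le1+o(1)\quad\text{for every }z\in\{\pm1\}^M.\tag{2}$$

**Approximate candidates.** We first build a polynomial-size list that contains, for every $i$, some $z$ with $|\rho_i(z)|^K\ge0.9$.

Split the $K$ positions into three nearly equal modes, and view $M^{-K/2}\hat T$ as a three-way Euclidean tensor. Try every power of two $\tau$ between $1/(6\log^5M)$ and $s$. In each of the first two modes, project away the left singular vectors of that mode's flattening whose singular values exceed $4\tau$. Call the result $T'$. Both of these flattenings of $T'$ have norm at most $4\tau$.

Fix $i$, and take $\tau\le|\lambda_i|<2\tau$. Let $e_1,e_2,e_3$ be the unit tensor powers of $x_i$ in the three modes. By (T3), the first flattening $A$ of the original tensor satisfies
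$$A^\top e_1=\lambda_i\,e_2\otimes e_3+O(M^{-c}),\qquad A(e_2\otimes e_3)=\lambda_ie_1+O(M^{-c}).$$
Let $Q$ and $Q'$ project onto its left and right singular spaces above $4\tau$. Since $A^\top Q=Q'A^\top$,
$$4\tau\|Qe_1\|\le2\tau\|Q'(e_2\otimes e_3)\|+O(M^{-c}).$$
The same holds with the two norms exchanged, so $\|Qe_1\|=o(1)$. The second mode is identical. Hence $T'(\cdot,\cdot,e_3)=\lambda_i(e_1e_2^\top+o(1))$ in operator norm.

Now contract the third mode with a standard Gaussian vector $\gamma=\gamma_0e_3+\gamma^\perp$. For $D_1\times D_2$ matrices $A_l$, Tropp (2012) gives
$$\Pr\Big[\Big\|\sum_l\gamma_lA_l\Big\|\ge t\Big]\le(D_1+D_2)e^{-t^2/2\sigma^2},$$
where $\sigma^2=\max(\|\sum A_lA_l^\top\|,\|\sum A_l^\top A_l\|)$. Here $\sigma\le4\tau$, so $\|T'(\cdot,\cdot,\gamma^\perp)\|=O(\tau\sqrt{\log M})$ with probability at least $1/2$.

Independently, $\gamma_0\ge\delta^{-1}\sqrt{\log M}$ with probability $M^{-O(1)}$, for any fixed $\delta>0$. When both events occur, the top left singular vector of $T'(\cdot,\cdot,\gamma)$ is within $O(\delta)$ of $\pm e_1$.

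Reshape that vector into a matrix with $M$ rows, take its top left singular vector, and round to signs. The result $z$ has $|\rho_i(z)|\ge1-O(\delta^2)$. A small constant $\delta$ and polynomially many repetitions give the required list. Inverse-polynomial numerical accuracy suffices throughout.

**Exact recovery.** Let $V_j(z)=\mathbb E_I\hat T(I,j)\chi_I(z)$ and $\Psi_K(z)=\mathbb E_jz_jV_j(z)$. By (T2),
$$\Psi_K(\sigma x_i)=\sigma^K\lambda_i+O(M^{-c})\quad\text{for }\sigma=\pm1.\tag{3}$$
Repeat the following $N$ times:

1. Set $V_j'(z)=V_j(z)-\sum_x\Psi_K(x)\,x_j(\langle x,z\rangle/M)^k$, summing over the vectors $x$ found so far.
2. Choose $z$ in the list maximizing $|\mathbb E_jz_jV_j'(z)|$.
3. Record the vector $(\operatorname{sign}V_j'(z))_{j\in[M]}$.

Suppose the vectors found so far are distinct rows of $X$, up to sign. By (T2), (2) and (3),
$$V_j'(z)=\sum_{i\text{ remaining}}\lambda_ix_{ij}\rho_i(z)^k+O(M^{-c}).$$
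Let $\lambda^*$ be the largest remaining $|\lambda_i|$. By (T1), the error term is $o(\lambda^*)$.

The candidate for an example attaining $\lambda^*$ scores at least $(0.9-0.1-o(1))\lambda^*$ in step 2. By (2), the chosen $z$ therefore has $|\lambda_i||\rho_i(z)|^{k/2}\ge(0.8-o(1))\lambda^*$ for some remaining $i$. Squaring gives $|\lambda_i||\rho_i(z)|^k\ge(0.64-o(1))\lambda^*$. All other terms total at most $(0.36+o(1))\lambda^*$. Step 3 thus records exactly $\pm x_i$.

**Signs and labels.** Build the tensor of order $K+1$ as well. For a recorded vector $x=\sigma x_i$, (3) and (T1) show that $\Psi_K(x)$ and $\Psi_{K+1}(x)$ have signs $\sigma^Ky_i$ and $\sigma^{K+1}y_i$. These determine $\sigma$ and $y_i$. Theorem 5.1 follows with $C=2K+7+2/\varepsilon$. ∎

## 7. Discussion and Conclusions

Within our model, no post-processing that preserves the predicted probabilities can protect the secret attributes. This includes deleting the counts and obfuscating the trees. Returning only a class sampled from those probabilities also fails, because polynomially many repeated queries recover each value of $H$. The theorem is compatible with the NP-hardness result of Ferry et al. (2024), which concerns worst-case forests.

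The result has clear limits. It says nothing about forests of a hundred trees, and we report no experiments. The proof relies on pure leaves and on the sign symmetry of uniform attributes. It does not recover the predictive attributes. Correlated secret attributes, majority-vote outputs, and the smallest forest that permits an efficient attack remain open.

## Impact Statement

This work shows that a prediction-only interface, even combined with bagging, is not a privacy guarantee. The attack is too costly to threaten deployed systems directly. Its purpose is to inform the choice of protections that come with proofs.

## A. From the Forest to Small Subtrees

**Claim A.1.** *W.o.p., a forest of polynomially many trees has the following properties.*

- (a) *No node is stuck, and all depths are $O(\log M)$.*
- (b) *Two root-to-leaf paths share fewer than $\Lambda$ attributes outside their common nodes.*
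- (c) *Every node at depth $d$ has at most $s$ examples.*
- (d) *Every node of depth at most $d+\Lambda+K$ whose path tests only secret attributes is impure.*

*Proof.* (a) W.o.p., any two examples agree on at most two thirds of the attributes. An impure node is then stuck with probability at most $(2/3)^m$.

There are at most $(2M)^t$ subcubes fixing $t=\lceil2\log N\rceil$ secret attributes. Each contains $t'=\lceil4\log(2M)\rceil$ or more examples with probability at most $N^{-t'}$. W.o.p. none does, so all depths are at most $L=t+t'+|S|$.

(b) Given the past, a node selects any specified attribute with probability at most $m/M$. Fix two paths by their trees and directions, and reveal one after the other. They violate (b) with probability at most $(L^2m/M)^\Lambda$. There are polynomially many such pairs.

(c), (d) W.o.p., at least half of each class has positive weight in each tree. The subcubes relevant to (c) have $O(\log^5M)$ examples in expectation. Those relevant to (d) have $\Omega(\log^4M)$ positive-weight examples of each class in expectation. Chernoff bounds give failure probability $e^{-\Omega(\log^4M)}$ for each, and there are $e^{O(\log^2M)}$ subcubes. ∎

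**Claim A.2.** *Under (b), $\Phi_{d+\Lambda}(H)=\sum_u\Phi_\Lambda(h_u)$, where $u$ ranges over the depth-$d$ nodes of all trees.*

*Proof.* Every set in the spectrum of $H$, or of some $\mathbf 1_uh_u$, lies within a root-to-leaf path. Paths through different depth-$d$ nodes share fewer than $d+\Lambda$ attributes. So such a set of size at least $d+\Lambda$ has a unique *owner* $u$, and it has the same coefficient in $H$ and in $\mathbf 1_uh_u$.

Sets whose intersection has at least that size have the same owner. Hence all sets consulted for one summand of $\Phi_{d+\Lambda}$ have one owner. This gives $\Phi_{d+\Lambda}(H)=\sum_u\Phi_{d+\Lambda}(\mathbf 1_uh_u)$.

Finally, $\mathbf 1_u$ is a product of $d$ factors $(1\pm z_a)/2$ in variables absent from $h_u$. Multiplying by it adjoins these $d$ attributes to all maximal sets and forks. It scales both sides of condition 2 by $2^{-d}$, and its signs cancel in the summand. ∎

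For one tree and $b\in\{\pm1\}^d$, let $u_b$ be the node reached by following directions $b$. Define
$$\varphi_b(J)=M^K\Phi_\Lambda(h_{u_b})(J)$$
if $u_b$ exists, has at most $s$ examples, and has no stuck node in its subtree. Otherwise set $\varphi_b(J)=0$.

Then $|\varphi_b(J)|\le M^Ks^\Lambda\lesssim M^K$. Also, $\varphi_b(J)=0$ unless the subtree tests all of $J$. Put
$$T(J)=\mathbb E\Big[\sum_b\varphi_b(J)\,\Big|\,X\Big],\qquad T_i(J)=\mathbb E\Big[\sum_b\varphi_b(J)\mathbf 1\{i\in u_b\}\,\Big|\,X\Big].$$
By Claims A.1 and A.2 and Hoeffding's inequality, $|\hat T-T|\le1/M$ entrywise w.o.p. It suffices to prove Claim 5.3 for $T$.

## B. The Trace of One Example

### B.1. Greedy selection as a density

Fix an impure weighted node $v$ and a column $z\in\{\pm1\}^N$. Let $\alpha$ be the probability that a uniform column scores strictly better than $z$ at $v$, and $\beta$ the probability that it scores at least as well. The best of $m$ independent uniform columns has density
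$$g_v(z)=\frac1{\beta-\alpha}\int_\alpha^\beta m(1-t)^{m-1}\,dt$$
with respect to the uniform law. This density is even, at most $m$, and nondecreasing in the quality of the split. It depends only on the entries of $z$ in $v$.

Put $\eta=M^{-\varepsilon/8}$, $g^+=(1+\eta)g+\eta$ and $g^-=\max(0,(1-\eta)g-\eta)$. Let $\pi_v(a)$ be the probability, given $X$ and $w$, that $a$ is the best candidate at $v$.

**Claim B.1.** *Except with probability $\exp(-M^{\Omega(1)})$ over $(X,w)$,*
$$g_v^-(X_a)\le M\pi_v(a)\le g_v^+(X_a)$$
*for every secret attribute $a$ and every impure node $v$ obtained by fixing at most $n$ attributes.*

*Proof.* There are $\exp(\operatorname{polylog}M)$ pairs $(v,a)$, so we may fix one. Condition on $w$, on $X_a$ and on the columns defining $v$. Let $A$ and $B$ count the attributes scoring strictly better than $a$ and at least as well as $a$.

For uniform $\theta\in(0,1)$, put $t=\alpha+\theta(\beta-\alpha)$ and $R=\lceil A+\theta(B-A)\rceil$. Then $R$ is distributed as the rank of $a$ after tie-breaking. Let $\mu=M^{\varepsilon/8}$. Bernstein's inequality for $A$ and $B$, with concavity of the square root, gives
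$$|R-Mt|=O\big(\sqrt{Mt\mu}+\mu\big)\quad\text{for all }\theta,$$
except with probability $O(e^{-\mu})$.

With $M'=M+|S|$, the attribute of rank $R$ wins with probability
$$\frac m{M'}\prod_{l=1}^{m-1}\Big(1-\frac{R-1}{M'-l}\Big)_+.$$
If $mt\le\mu$, then $M$ times this probability is $m(1-t)^{m-1}\big(1+O(\mu\sqrt{m/M})\big)$. If $mt>\mu$, both quantities are at most $me^{-\Omega(\mu)}$. Since $\mu\sqrt{m/M}=o(\eta)$, averaging over $\theta$ proves the claim. ∎

### B.2. Runs and their moments

A *run* is specified by weights $w$, directions $b\in\{\pm1\}^d$ and columns $z_1,\dots,z_n$. Step $l\le d$ splits the current node by $z_l$ and follows $b_l$, eventually reaching a node $u$. Later steps split the impure nodes of the subtree of $u$ in breadth-first order. Once none remain, steps are *idle*.

A run is *valid* if $|u|\le s$ and every split divides an impure node into two nonempty parts. Let $g_l$ be the density at the node of step $l$. Set $g_l=1$ if the step is idle or the run has already failed. In all cases, $g_l$ is determined by $w,b,z_1,\dots,z_{l-1}$.

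A real tree produces one run for each $b$, if we let idle steps pick uniform secret attributes.

Fix a tuple $J$ of distinct secret attributes. Fix also a bounded set $R$ of examples and a bounded set $B$ of secret attributes disjoint from $J$. A *scheme* gives each step one of three roles:

- A *target* step uses $X_j$. There is exactly one for each $j\in J$, and it comes after step $d$.
- A *forced* step uses a specified column of $S\cup B$, or repeats the column of a specified earlier step.
- A *free* step takes its column as an argument.

At most $n^K(2n^2)^t$ schemes have $t$ forced steps. The *kernel* of a scheme is
$$\kappa=\mathbb E_w\sum_b\mathbf 1\{\text{valid},\,R\subseteq u\}\prod_{l\text{ free or target}}g_l^+(z_l).$$
For a pool $P\subseteq[M]\setminus(J\cup B)$, let $Y_P$ be the average of $\kappa$ over injective assignments of columns from $P$ to the free steps.

Even for fixed $w$, the kernel is at most $N(3m)^n=\exp(\operatorname{polylog}M)$. Events of probability $\exp(-M^{\Omega(1)})$ therefore have a negligible effect on its fixed moments.

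**Claim B.2.** *If $|P|\ge M^{1-\varepsilon/2}$, then $(\mathbb EY_P^q)^{1/q}\lesssim N^{1-|R|}$ for every fixed integer $q\ge1$, uniformly over schemes.*

*Proof.* First condition on $X_J$, $X_B$ and the columns of $e$ free steps. Bound the factors at these $e$ steps by $3m$, and regard the steps as forced. Let $G(X_J)$ be the resulting kernel, integrated over the other free columns.

Bounding the target factors too, and integrating from the last step backward, gives $G\le2N(3m)^K$. We show that $G\lesssim N^{1-|R|}$ when $e\le\Lambda$.

Partition the examples into *blocks* by their group and their values in $X_B$ and the $e$ columns. By Chernoff bounds, the following hold except with probability $\exp(-M^{\Omega(1)})$:

- every block has size at least $N_0=\varepsilon N2^{-\Lambda-|B|-1}$;
- within every block, each row pattern of $X_J$ has frequency $2^{-K}(1\pm N^{-1/3})$.

Write $G=\sum_uG_u$ according to the node reached. Each $G_u$ is nonnegative and depends only on the at most $s$ rows of $X_J$ in $u$. Moreover, $G$ is invariant under permutations of the rows of $X_J$ that preserve blocks and fix $R$ pointwise.

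Under a uniformly random such permutation, the rows in $u\setminus R$ are sampled without replacement from their blocks. Their joint probabilities are within a factor $1\pm N^{-1/4}$ of uniform. Hence, for a uniform $N\times K$ sign matrix $Z$,
$$G(X_J)=(1\pm N^{-1/4})\,\mathbb E\big[G(Z)\mid Z\text{ agrees with }X_J\text{ on }R\big].\tag{4}$$

The right side is at most $2^{K|R|+1}\mathbb EG(Z)$. In $\mathbb EG(Z)$, drop the validity conditions after step $d$ and integrate those steps backward. Each contributes a factor at most $1+2\eta$.

For each $b$, what remains is a measure on sets $u$ of size at most $s$. It has mass at most $(1+2\eta)^d$ and is invariant under block-preserving permutations. Therefore
$$\mathbb EG(Z)\le2\cdot2^d(s/N_0)^{|R|}\lesssim N^{1-|R|}.$$

Now expand $Y_P^q$ using $q$ independent random assignments. Condition on $X_J$, $X_B$, the first $q-1$ assignments and their columns. The last assignment shares exactly $e$ columns with the others with probability at most $(qn^2/|P|)^e$. Also, $3mqn^2/|P|\le M^{-\varepsilon/3}$.

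The terms $e\le\Lambda$ thus total $\lesssim N^{1-|R|}$, and the terms $e>\Lambda$ are negligible. Induction on $q$ finishes the proof. ∎

Let $U(J,R,B)$ be $M^K$ times the expected number, given $X$, of valid runs of one tree such that $R\subseteq u$, the subtree of $u$ tests all of $J$, and the run tests all of $B$.

**Claim B.3.** *Simultaneously for all $J$ and all $R,B$ of bounded size,*
$$U(J,R,B)\lesssim N^{1-|R|}(m/M)^{|B|}.$$

*Proof.* Each attribute sequence counted arises from an injective assignment to a scheme with $t\ge|B|$ forced steps. A forced step has probability at most $m/M$. By Claim B.1, any other step has probability at most $g_l^+/M$.

Up to a negligible term, $U$ is therefore at most $\sum_{\text{schemes}}(m/M)^tY_P$, with $P$ the full pool. Apply the triangle inequality in $L^q$, Claim B.2, and Markov's inequality with arbitrarily large fixed $q$. There are only polynomially many triples $(J,R,B)$. ∎

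### B.3. The trace is approximately rank one

In the *ideal tree*, each impure node $v$ draws a fresh column $z_v$ with density $g_v$. Define
$$\lambda_i=\mathbb E\sum_{v\ni i}o(v)\,z_v(i),$$
where the sum is over internal nodes of depth at least $d+\Lambda+K-1$ that lie in a valid run. Clearly $|\lambda_i|\le s$.

**Claim B.4.** *W.o.p., $|T_i(J)-\lambda_i\chi_J(x_i)|\le M^{-\varepsilon/9}$ for all $i$ and all $J$ without repetitions.*

*Proof.* Take $R=\{i\}$ and $B=\emptyset$. As in Claim B.3, schemes with a forced step contribute $\lesssim m/M$.

In the remaining runs, all attributes are secret and distinct. By Claims A.1(d) and 5.2, we may replace $\Phi_\Lambda$ by the explicit rule (1), at negligible cost. Call this rule $\Phi^\circ$.

For $\sigma=\pm1$, let $Z_\sigma$ be $M^K$ times the expected number, given $X$, of these runs that are valid and satisfy $i\in u$ and $\Phi^\circ(J)\chi_J(x_i)=\sigma$. We must estimate $Z_+-Z_-$.

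Insert the last condition into the kernels, use weights $g^\pm$, and sum over schemes without forced steps. Let $Y^\pm$ be the resulting averages over the full pool. By Claim B.1, $Z_\sigma$ lies between $(1-O(n^2/M))Y^-$ and $Y^+$, up to negligible terms.

*Concentration.* Choose $\lfloor M^{\varepsilon/4}\rfloor$ disjoint subpools of equal, largest possible size, uniformly at random. Then $Y^\pm$ is the expectation over this choice of the mean of the subpool averages. For a fixed choice, those averages are i.i.d. given $X_J$. Jensen's inequality, the Marcinkiewicz–Zygmund inequality and Claim B.2 give
$$\big(\mathbb E\,|Y^\pm-\mathbb E[Y^\pm\mid X_J]|^q\big)^{1/q}\lesssim M^{-\varepsilon/8}$$
for every fixed $q\ge2$. Markov's inequality turns this into a bound that holds w.o.p.

*The mean.* The argument for (4) applies to these kernels. So we may make the target columns uniform, conditioned on their entries in row $i$.

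The condition $i\in u$ forces $b_l=z_l(i)$ for $l\le d$. With these directions, $\prod_lg_l$ is a probability density. Its $L^1$ distance from $\prod_lg_l^\pm$ is $O(n\eta)$. Hence, up to an error $\lesssim M^{-\varepsilon/8}$, $\mathbb E[Y^\pm\mid X_J]$ equals $2^K$ times the following expected count in the ideal tree.

Consider the run with $i\in u$, if it is valid. Take its internal nodes $v=v_K$ of depth at least $d+\Lambda+K-1$, with ancestors $v_1,\dots,v_{K-1}$ and branches $b_l$ as in (1). Count those for which
$$o(v)z_v(i)\prod_{l<K}b_lz_{v_l}(i)=\sigma\qquad\text{and}\qquad z_{v_l}(i)=x_{ij_l}\ \text{ for all }l\le K.$$

Negating a node's column swaps its children. This preserves the ideal law and the product on the left. The second condition therefore contributes exactly a factor $2^{-K}$.

If $i\notin v$, then $z_v(i)$ is an independent fair sign, and $v$ contributes equally to both values of $\sigma$. If $i\in v$, every $b_lz_{v_l}(i)$ equals one. The two normalized counts thus differ by $\lambda_i$. ∎

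### B.4. The trace does not vanish

*Proof of (T1).* An ideal node is stuck with probability at most $2^{-m}$. The columns along a path of length $O(\log M)$ have joint density $e^{O(\log^2M)}$. The bounds proving Claim A.1(c) and (d) therefore also apply to the ideal tree. So, at negligible cost, the sum defining $\lambda_i$ may run over all internal nodes containing $i$.

Fix an impure node $v$ and put $\xi_i=y_iz(i)$ for $i\in v$. Let $\psi(\xi)=g_v(z)\mathbf 1\{o(v)=+1\}$, taking $o(v)=0$ when $z$ is constant on $v$.

The function $\psi$ is nondecreasing. Indeed, when $o(v)=+1$, raising a coordinate moves an example into a pure child of its own class. That child stays pure. If the other child has class weights $w_+,w_-$, its weighted impurity $2w_+w_-/(w_++w_-)$ does not increase. So $g_v$ does not decrease.

Since $g_v\,o(v)=\psi(\xi)-\psi(-\xi)$, monotonicity gives
$$\mathbb E[o(v)y_iz_v(i)\mid v,w]=\mathbb E_\xi\,|\psi(\xi)-\psi(\xi^{\oplus i})|,$$
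where $\xi$ is uniform and $\xi^{\oplus i}$ has coordinate $i$ negated.

Sum over the examples of one class in $v$. By the triangle inequality, the sum is at least $\mathbb E|\psi(\xi)-\psi(\xi')|$, where $\xi'$ negates that entire class. If $\xi$ is all ones, then $\xi'$ corresponds to a constant column and $\psi(\xi')=0$. The sum is therefore at least $2\cdot2^{-|v|}\psi(1,\dots,1)$, which is the probability that both children of $v$ are leaves.

W.o.p., each of the $2^d$ subtrees at depth $d$ contains a node with two leaf children. Thus $\sum_iy_i\lambda_i\ge(1-o(1))2^d$ over each class. Examples of one class are exchangeable in the ideal tree, and $2^d/N\ge1/(2\log^5M)$. This proves (T1). ∎

## C. Interference Between Examples

Choose constants $p\ge4$ and then $r$ such that, eventually,
$$NM^{-2^p\varepsilon/10}+N^{2-p}\le M^{-4},\qquad N^{2^p}M^{-\varepsilon r/4}\le M^{-4}.$$
By (A), they can depend on $\varepsilon$ alone. Set $K_0=pr+1$.

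Let $D_i(J)=T_i(J)-\lambda_i\chi_J(x_i)$. Only a fraction $O(1/M)$ of tuples have repetitions, even when the last entry is fixed. So Claim B.4 gives, w.o.p.,
$$\|D_i(\cdot,j)\|_2\le M^{-\varepsilon/10}\quad\text{for all }i,j.\tag{5}$$
All quantities below are polynomially bounded, so w.o.p. bounds may be used inside expectations.

### C.1. Attributes that can be flipped

Within each tree, attach an independent candidate set and tie-breaking order to every subset of examples. This does not change the law of the tree, because distinct nodes hold distinct subsets.

Consider a bounded number $q$ of independent trees. Tree $\omega$ comes with a tuple $J_\omega$ and directions $b_\omega$. Call an attribute *exposed* if either of the following holds:

- it is a candidate in the first $d$ steps of one of these runs;
- it is a candidate anywhere in a run whose tuple omits it.

**Claim C.1.** *For every bounded set $A$ of secret attributes,*
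$$\mathbb E\sum_{b_1,\dots,b_q}\mathbf 1\{\text{all of }A\text{ is exposed}\}\prod_\omega|\varphi_{b_\omega}(J_\omega)|\lesssim N^q(m/M)^{|A|}.$$

*Proof.* Suppose the product is nonzero. Then no run selects a member of its own tuple in its first $d$ steps. So each exposed attribute either wins in a run whose tuple omits it, or is a losing candidate at one of at most $qn$ nodes.

Condition on $X$, the weights, the tie-breaking orders and the winners. A winner ranks in the lower half with probability $2^{-\Omega(m)}$, so we discard that event. The losers at different nodes are then independent uniform subsets of sets of $\Omega(M)$ attributes. Any $t$ specified attributes all occur as losers with probability $O(qnm/M)^t$.

Sum over the ways of assigning the other members of $A$ to runs in which they win. The trees are independent given $X$, so Claim B.3 with $R=\emptyset$ applies to each one. ∎

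*Proof of (T3).* Fix $i$ and the indices $I''$ outside the contracted positions. Let $W=\mathbb E_I\chi_I(x_i)(T-T_i)(I,I'')$.

Expand $\mathbb EW^2$ using two independent trees with tuples $(I,I'')$ and $(I',I'')$. Neither of the two depth-$d$ nodes contains $i$.

Only tuples without repetitions contribute. Those pairs with $|I\setminus I'|<r/2$ form a fraction $O(M^{-r/2})$ of all pairs. By Claim C.1 with $A=\emptyset$, they contribute $\lesssim N^2M^{-r/2}$.

For the other pairs, suppose some $a\in I\setminus I'$ is unexposed. Negate $x_{ia}$ for the smallest such $a$. This changes neither run and preserves the exposed set, but it negates $\chi_I(x_i)\chi_{I'}(x_i)$. It is a measure-preserving involution, so these outcomes cancel.

Claim C.1 bounds the rest, giving $\mathbb EW^2\lesssim N^2M^{-\varepsilon r/2}$. Average over $I''$, apply Markov's inequality, and take a union bound over $i$ and the sets of positions. With probability $1-o(1)$, all these contractions of $T-T_i$ have norm at most $1/M$. Combining this with (5) proves (T3). ∎

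### C.2. A uniform bound on the error

**Claim C.2.** *Let $V_1,\dots,V_t$ be nonempty proper vertex subsets of the $p$-dimensional cube graph. If every edge lies within one of them, then $\sum_l(|V_l|-1)\ge2^p+p-2$.*

*Proof.* Let $V_1$ be the largest set. If $|V_1|<p$, each $V_l$ spans at most $(p-1)(|V_l|-1)/2$ edges. There are $p2^{p-1}$ edges, so the sum is at least $2^pp/(p-1)$, which suffices.

Otherwise, consider the graph formed by the edges that touch the complement of $V_1$. The cube is $p$-connected. By Menger's theorem, each component of this graph contains at least $p$ vertices of $V_1$.

A spanning forest of this graph therefore has at least $2^p-|V_1|+p-1$ edges. None lies within $V_1$, and at most $|V_l|-1$ lie within any other $V_l$. Adding $|V_1|-1$ gives the bound. ∎

*Proof of (T2).* Let $D(J)=T(J)-\sum_i\lambda_i\chi_J(x_i)$, and fix the last index $j$. Split the first $K-1$ positions into $p$ parts, each of size at least $r$.

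Give every cube edge in direction $l$ an independent uniform tuple for part $l$. A vertex $\omega$ obtains $J_\omega$ by concatenating the tuples of its edges and appending $j$. Put
$$\mathcal N_j=\mathbb E_{\text{tuples}}\prod_\omega D(J_\omega).$$

*Step 1: eliminating $z$.* For every $z\in\{\pm1\}^M$,
$$|\mathbb E_ID(I,j)\chi_I(z)|^{2^p}\le\mathcal N_j.\tag{6}$$
To see this, define $Q_l$ in the same way on the $l$-dimensional cube. In $Q_l$, each vertex has its own independent tuple $I$ for each part beyond $l$, weighted by $\chi_I(z)$. Cauchy–Schwarz over the tuples of part $l+1$ gives $Q_l^2\le Q_{l+1}$. Here $Q_0$ is the average in (6) and $Q_p=\mathcal N_j$.

It now suffices to show $\mathbb E\mathcal N_j\le M^{-3}$.

*Step 2: cancellation.* Expand each factor of $\mathcal N_j$, using an independent tree at each vertex. Each vertex chooses one of two kinds of term:

- a tree term $\varphi_b(J_\omega)$, whose *support* is $u_b$;
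- a row term $-\lambda_i\chi_{J_\omega}(x_i)$, whose support is $\{i\}$.

Call an attribute *private* if it differs from $j$ and occurs exactly once among the edge tuples. The probability that some edge has fewer than $r/2$ private attributes is $O(M^{-r/4})$.

Discard those assignments. Also discard the outcomes in which all private attributes of some edge are exposed. By Claim C.1, the discarded terms have total absolute contribution $\lesssim N^{2^p}M^{-\varepsilon r/4}\le M^{-4}$.

Suppose that a remaining nonzero product has an edge $\omega\omega'$ with disjoint supports. Take the first such edge in a fixed order, and its smallest unexposed private attribute $a$. Negate column $a$ on the support of $\omega$.

No run changes in its first $d$ steps. If $\omega$ has a tree term, all partitions in its subtree stay the same and the variable $a$ is negated. So the term at $\omega$ changes sign, as it also does if it is a row term. The term at $\omega'$ is unchanged because its support is disjoint. No other term involves $a$.

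Supports and exposed attributes are preserved, so this map is a measure-preserving involution. All such products cancel. Up to an error $\lesssim M^{-4}$, we may therefore keep exactly the products in which the supports intersect along every edge.

*Step 3: a common example.* Sum, over $i$, the products in which every support contains $i$. This gives $\sum_i\mathbb E\prod_\omega D_i(J_\omega)$.

Apply Cauchy–Schwarz between the even and odd vertices. Vertices of the same parity share no edge, so (5) bounds the sum by $NM^{-2^p\varepsilon/10}\le M^{-4}$.

Products with two or more common examples have been overcounted. By Claim B.3, the excess is $\lesssim N^2N^{-2^p}\le M^{-4}$.

*Step 4: no common example.* Pick one shared example for each edge, and let $i_1,\dots,i_t$ be the distinct examples picked. Let $V_l$ be the set of vertices whose support contains $i_l$. These sets satisfy the hypotheses of Claim C.2, and there are $O(1)$ possible families of them.

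By Claim B.3 and (T1), the terms at one vertex whose support contains $f\ge1$ specified examples have total expected absolute value $\lesssim N^{1-f}$, given $X$. Summing over the examples, each family contributes
$$\lesssim N^{\,t+2^p-\sum_l|V_l|}\le N^{2-p}\le M^{-4}.$$

Altogether, $\mathbb E\mathcal N_j\le M^{-3}$. By (6), $\mathcal N_j\ge0$. Markov's inequality and a union bound give $\mathcal N_j\le1/M$ for all $j$, with probability at least $1-1/M$. Then (6) proves (T2).

Claim 5.3 therefore holds for any positive $c<\min(2^{-p},\varepsilon/10)$. ∎
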